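# A SHORT PROOF OF THE PERTURBATION THEOREM FOR THE SYMMETRIC PROCRUSTES PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The symmetric Procrustes problem asks for a symmetric matrix $X$ minimising the Frobenius norm of $AX-B$. Higham bounded the changes in its minimal norm solution and its residual when $B$ is perturbed and $A$ undergoes a sufficiently small perturbation that preserves its rank. His proof rests on Wedin's perturbation theory for pseudo-inverses. We give a short, self-contained proof of both bounds, with the same constants and including the rank-deficient case. It needs only the diagonalisation of $A^TA$, a dimension count and elementary inner product calculations. When $A$ has full column rank, the same proof works with symmetry replaced by any nonempty closed convex constraint.

*2020 Mathematics Subject Classification:* Primary 65F20.

*Keywords:* Symmetric Procrustes problem, least squares, perturbation bounds, convex constraints.

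## 1. Introduction.

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices. The symmetric Procrustes (SP) problem is

$$\min_{X\in\mathcal S}\|AX-B\|,\qquad A,B\in\mathbb R^{m\times n},\quad m\ge n, \tag{1.1}$$

where $\|\cdot\|$ is the Frobenius norm, induced by the inner product $\langle Y,Z\rangle=\operatorname{trace}(Y^TZ)$. We write $\|\cdot\|_2$ for the spectral norm.

The sensitivity of (1.1) to changes in $A$ and $B$ is described by a theorem of Higham [5, Theorem 1]. His proof uses a Kronecker product to turn (1.1) into an unconstrained least squares (LS) problem, determines the singular values of the new coefficient matrix, and then quotes the LS perturbation theorem of Wedin [9, Theorem 5.1]. Most of the work lies in the quoted theorem; for accounts of the underlying theory see [8] and, in the full rank case, [6, Ch. 20]. This route is the simplest earlier one known to us.

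In this paper we prove the theorem directly, without quoting any perturbation result. We test the optimality conditions of the original and perturbed problems against a single matrix and combine them with the weights $1-\theta^2$ and $1$, where $\theta$ measures the perturbation of $A$. This gives one scalar inequality that controls both the solution and the residual.

Several of the ideas have a history. Combining two optimality conditions is a standard device in the stability analysis of quadratic programs; see Daniel [3]. The weight $1-\theta^2$ comes from the classical estimate for the angle between two nearby vectors, and the use of angles in perturbation theory is developed by Wedin [10]. The separate treatment of a null space component also goes back to Wedin [9]. Our contribution is to put these together so that pseudo-inverses and the theory of pairs of projectors are not needed, with no loss in the constants.

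Section 2 contains the whole proof. In section 3 we observe that, for $A$ of full column rank, it also covers closed convex constraints. In section 4 we give two examples and compare the proof with the earlier one.

## 2. Analysis.

Let $A\ne0$ have rank $r$ and singular values $\sigma_1\ge\dots\ge\sigma_n$, and let $\kappa_2(A)=\sigma_1/\sigma_r$. Put

$$\alpha=\begin{cases}\sigma_r,&r=n,\\ \sigma_r/\sqrt2,&r<n,\end{cases}\qquad\qquad \kappa=\frac{\|A\|_2}{\alpha}. \tag{2.1}$$

Thus $\kappa$ is $\kappa_2(A)$ if $r=n$ and $\sqrt2\,\kappa_2(A)$ otherwise, as in [5].

Let $\mathcal N(A)=\{Z\in\mathcal S:AZ=0\}$, and let $\mathcal V(A)$ be its orthogonal complement in $\mathcal S$. A matrix $X\in\mathcal S$ solves (1.1) when $AX$ is the point of the subspace $A\mathcal S$ nearest to $B$, that is, when

$$\langle AZ,\,AX-B\rangle=0\quad\text{for all } Z\in\mathcal S. \tag{2.2}$$

The solutions form a translate of $\mathcal N(A)$, so the solution of minimal norm is the one in $\mathcal V(A)$.

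The first lemma contains everything we need to know about symmetry.

**LEMMA 1.** *The dimension of $\mathcal N(A)$ depends only on $n$ and $r$, and $\|AZ\|\ge\alpha\|Z\|$ for all $Z\in\mathcal V(A)$.*

PROOF. Take an orthogonal $Q$ with $Q^TA^TAQ=\operatorname{diag}(\sigma_i^2)$. The map $Z\mapsto Y=Q^TZQ$ is an isometry of $\mathcal S$, and

$$\|AZ\|^2=\sum_{i,j}\sigma_i^2y_{ij}^2 .$$

Since $Y$ is symmetric, $Z\in\mathcal N(A)$ if and only if $Y$ vanishes outside its trailing principal block of order $n-r$. This gives the first assertion. If $Z\in\mathcal V(A)$ then that block is zero. By symmetry the first $r$ rows of $Y$ then carry at least half of $\|Y\|^2$, and all of it if $r=n$. This gives the second assertion. ■

The second lemma holds in any real inner product space.

**LEMMA 2.** *If $\rho\ge0$ and $\langle U,U+D\rangle\le\rho\|U\|$, then both $\|U\|$ and $\|U+D\|$ are at most $\|D\|+\rho$.*

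PROOF. We have

$$\|U\|^2=\langle U,U+D\rangle-\langle U,D\rangle\le(\rho+\|D\|)\,\|U\|$$

and, because $2\rho\|U\|-\|U\|^2\le\rho^2$,

$$\|U+D\|^2=\|D\|^2+2\langle U,U+D\rangle-\|U\|^2\le\|D\|^2+\rho^2.\qquad ■$$

We can now prove Higham's theorem. When $r<n$ the solutions are not unique, and those of minimal norm are meant. This convention is implicit in [5], through its use of [9], and section 4 shows that it cannot be dropped.

**THEOREM 1.** *Let $A\neq0$, $\hat A=A+\delta A$, $\hat B=B+\delta B$ and $\varepsilon_A=\|\delta A\|_2/\|A\|_2$. Suppose that $\operatorname{rank}(\hat A)=\operatorname{rank}(A)$ and $\kappa\varepsilon_A<1$. Let $X$ and $\hat X$ be the minimal norm solutions of (1.1) for the data $(A,B)$ and $(\hat A,\hat B)$, with residuals $R=AX-B$ and $\hat R=\hat A\hat X-\hat B$. Then*

$$\|X-\hat X\|\le\frac{\kappa}{1-\kappa\varepsilon_A}\left(\varepsilon_A\|X\|+\frac{\|\delta B\|}{\|A\|_2}+\kappa\varepsilon_A\frac{\|R\|}{\|A\|_2}\right)+\kappa\varepsilon_A\|X\|, \tag{2.3}$$

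$$\|R-\hat R\|\le\varepsilon_A\|X\|\,\|A\|_2+\|\delta B\|+\kappa\varepsilon_A\|R\|. \tag{2.4}$$

*If $\operatorname{rank}(A)=n$, then (2.3) holds without its last term.*

PROOF. Write $\theta=\kappa\varepsilon_A<1$, so that $\|\delta A\|_2=\theta\alpha$.

(a) *Choice of a test matrix.* We find $Z\in\mathcal V(A)$ such that

$$\hat AZ=\hat A(\hat X-X),\qquad \|\hat X-X\|\le\|Z\|+\theta\|X\|. \tag{2.5}$$

If $r=n$ then $\mathcal V(A)=\mathcal S$. We take $Z=\hat X-X$, and the term $\theta\|X\|$ is not needed.

If $r<n$, let $K\in\mathcal N(\hat A)$ and let $K_0$ be its orthogonal component in $\mathcal V(A)$. By Lemma 1,

$$\alpha\|K_0\|\le\|AK_0\|=\|AK\|=\|\delta A\,K\|\le\theta\alpha\|K\|.$$

In particular $K=K_0$ forces $K=0$, so $\mathcal V(A)\cap\mathcal N(\hat A)=\{0\}$. As the ranks agree, Lemma 1 shows that the dimensions of these two subspaces add up to $\dim\mathcal S$. Hence $\hat X-X=K+Z$ for some $K\in\mathcal N(\hat A)$ and $Z\in\mathcal V(A)$. Since $\hat X\in\mathcal V(\hat A)$ and $X\in\mathcal V(A)$,

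$$\langle K,K+Z\rangle=-\langle K,X\rangle=-\langle K_0,X\rangle\le\theta\|X\|\,\|K\|,$$

and Lemma 2 gives (2.5).

(b) *The estimate.* Put $U=\hat AZ$, $V=AZ$ and $D=\delta A\,X-\delta B$. By (2.5), $\hat R-R=U+D$. By Lemma 1,

$$\|U-V\|\le\theta\alpha\|Z\|\le\theta\|V\|,\qquad\text{so}\qquad \|U\|\ge(1-\theta)\|V\|\ge(1-\theta)\alpha\|Z\|. \tag{2.6}$$

Expanding the squares and then using (2.6), we find

$$\|(1-\theta^2)V-U\|^2-\theta^2\|U\|^2=(1-\theta^2)\left(\|U-V\|^2-\theta^2\|V\|^2\right)\le0. \tag{2.7}$$

Condition (2.2) for the two problems gives $\langle V,R\rangle=0$ and $\langle U,\hat R\rangle=0$. Therefore

$$\langle U,U+D\rangle=\langle U,\hat R-R\rangle=\langle(1-\theta^2)V-U,\;R\rangle\le\theta\|R\|\,\|U\|. \tag{2.8}$$

By Lemma 2, both $\|\hat R-R\|$ and $\|U\|$ are at most

$$\|D\|+\theta\|R\|\le\varepsilon_A\|A\|_2\|X\|+\|\delta B\|+\theta\|R\|=:\beta .$$

The first of these bounds is (2.4). The second, with (2.5) and (2.6), gives

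$$\|\hat X-X\|\le\frac{\beta}{(1-\theta)\alpha}+\theta\|X\|,$$

where the last term is absent if $r=n$. This is (2.3), since $1/\alpha=\kappa/\|A\|_2$. ■

## 3. Convex constraints.

Part (b) of the proof needs only the signs of $\langle V,R\rangle$ and $\langle U,\hat R\rangle$. It therefore applies to problems whose solution is not given by a pseudo-inverse.

**THEOREM 2.** *Let $P\subseteq\mathbb R^{n\times n}$ be nonempty, closed and convex. With $\hat A$, $\hat B$ and $\varepsilon_A$ as above, suppose that $\operatorname{rank}(A)=n$ and $\kappa\varepsilon_A<1$, where $\kappa=\kappa_2(A)$. Then $\|AY-B\|$ and $\|\hat AY-\hat B\|$ have unique minimisers $X$ and $\hat X$ over $Y\in P$. These and their residuals satisfy (2.4), and (2.3) without its last term.*

PROOF. Here $\alpha=\sigma_n$, so $\|AZ\|\ge\alpha\|Z\|$ and (2.6) hold for every $Z\in\mathbb R^{n\times n}$. Multiplication by $A$ and by $\hat A$ is thus injective. Hence $AP$ and $\hat AP$ are closed and convex, and the minimisers exist and are unique.

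Take $Z=\hat X-X$. For $0\le t\le1$ the matrices $X+tZ$ and $\hat X-tZ$ lie in $P$, so $\|R+tV\|^2\ge\|R\|^2$ and $\|\hat R-tU\|^2\ge\|\hat R\|^2$. Differentiating at $t=0$ gives

$$\langle V,R\rangle\ge0,\qquad\langle U,\hat R\rangle\le0.$$

The second equality in (2.8) becomes "$\le$", and the rest of part (b) is unchanged. ■

In particular, for $A$ of full column rank the bounds hold for the positive semi-definite Procrustes problem, which is raised in [5] and studied in [1, 4]. Without the rank assumption that problem may have no solution [4]. Perturbation bounds for problems with inequality constraints appear in [3, 7]. We include Theorem 2 to show the scope of the argument and make no claim of priority for it.

## 4. Examples and discussion.

To see that (2.3) cannot hold for arbitrary solutions when $r<n$, take $A=\operatorname{diag}(1,0)$ and $B=\delta A=\delta B=0$. Then $X=0$ and $\hat X=\operatorname{diag}(0,1)$ are both solutions, while the right-hand side of (2.3) is zero.

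The second example concerns the weight $1-\theta^2$. Geometrically, (2.7) says that if $\|U-V\|\le\theta\|V\|$ then $U$ lies within $\theta\|U\|$ of the span of $V$. With the more obvious weight $1$ in (2.8) we would have only $\|U-V\|\le\theta\|U\|/(1-\theta)$, and the terms in $\|R\|$ would acquire an extra factor $1/(1-\theta)$. The weight $1-\theta^2$ gives the best constant in (2.8). Indeed, let $0<\theta<1$, $c=(1-\theta^2)^{1/2}$ and

$$A=\begin{bmatrix}1\\0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad \delta A=\theta\begin{bmatrix}-\theta\\c\end{bmatrix},\qquad\delta B=0.$$

Then $\kappa\varepsilon_A=\theta$, $X=0$, $\hat X=\theta/c$, $\|R\|=1$ and $\hat R-R=U=\theta\,(c,\theta)^T$. Equality holds in both (2.8) and (2.4).

Finally, we compare the two proofs of Theorem 1, counting the work inside the LS theorem as it is usually proved [6, 8, 9]. In the table, $G$ and $\hat G$ are the $mn\times n(n+1)/2$ matrices of the vectorised problems in [5], and $\Pi$ and $\hat\Pi$ are the orthogonal projectors onto their ranges.

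| Proof through the LS problem | Present proof |
|---|---|
| Kronecker reformulation and the singular values of $G$ | One lower bound (Lemma 1) |
| Three-term decomposition of $\hat G^+-G^+$, and a separate expansion of the residual | $\hat X-X=K+Z$ and $\hat R-R=U+D$, both estimated by Lemma 2 |
| Perturbation inequality for singular values, to bound $\Vert\hat G^+\Vert_2$ | The triangle inequality in (2.6) |
| The theorem that $\Vert\hat\Pi(I-\Pi)\Vert_2=\Vert\Pi(I-\hat\Pi)\Vert_2$ for projectors of equal rank | The two-vector identity (2.7) |

The last row is the main saving. The projector theorem is usually derived from a singular value or CS decomposition for the pair of subspaces. Bauschke, Khan and Moursi [2] recently gave an elementary proof of a closely related duality for angles between subspaces, which also works with one vector at a time. Such an argument could be used for the projector theorem, but it would leave the other three rows in place. In the present proof the two ranges are never compared, and only the angle between $AZ$ and $\hat AZ$, for a single $Z$, is estimated.
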